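# Nearly Tight Limits of Centroid Estimation for Positive and Unlabeled Learning with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how far the square-root rate of Loss Decomposition and Centroid Estimation (LDCE) can be improved in Positive and Unlabeled learning (PU learning). We consider learners that see all $n$ examples, but read the labels only through exact centroids of $B$ bits in total. The data are separable with margin $\gamma$, and each positive example loses its label with probability $\eta$. Writing $d=\gamma^{-2}$ and $k=(1-\eta)n$, we show for $B\ge C_0d\ln^2n$ that the minimax error is governed by
$$\Phi=\min\Big\{1,\ \frac dk+\min\Big(\sqrt{\frac{\eta d}{k}},\ \frac{\eta d}{B}\Big)\Big\}.$$
For fixed $\eta$ and $\gamma\le e^{-\sqrt{\ln n}}$, this holds up to a factor $n^{o(1)}$ for any number of adaptively chosen feature maps. For a single centroid with arbitrary per-example features and polynomially small $\gamma$, it holds up to polylogarithmic factors, uniformly in $\eta$. In these regimes and up to these factors, one short centroid with the decomposed hinge loss is optimal until the budget reaches $\sqrt{\eta dk}$ bits. Beyond that point, the optimal use of a centroid is to encode individual labels.

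**Index Terms**—PU Learning, Loss Decomposition, Centroid Estimation, Linear Sketch, Minimax Lower Bound.

## 1 Introduction

In PU learning, some of the positive examples are labeled, and the others are mixed with the negative examples in an unlabeled set. Many methods for this problem never inspect an individual label. They use the labels only through sums of features over the labeled examples. Three typical cases are:

- **Loss decomposition** [1], [2], [3], [4]. If the odd part of a loss is linear, the empirical risk is a label-free term plus an inner product with one centroid.
- **Finite kernel approximations.** Random or data-dependent features lead to the same decomposition with a longer centroid.
- **Gradient training.** A full-batch gradient of any per-example loss is a label-free term plus a centroid, whose feature map depends on the earlier steps.

The LDCE method of Gong *et al.* [1] is built on the first observation and comes with a generalization bound of square-root order. On separable data, however, a learner with free access to the labels can attain an error of order $1/n$ up to logarithms [5], [6]. One may try to close this gap by a better loss, by richer features, or by repeated centroid estimation. We determine what these three remedies can achieve together, as a function of the total number of bits in the centroids.

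With $\Phi$ as in the abstract, the results are as follows.

1. For fixed $\eta$, $\gamma\le e^{-\sqrt{\ln n}}$ and $B\ge d$, every learner using adaptively chosen feature maps has worst-case error at least $n^{-o(1)}\Phi$ (Theorem 4). The centroids are exact, and neither the number of rounds nor the computation is restricted.
2. For one centroid, $B\ge d$ and $\gamma\le n^{-\Omega(1)}$, the lost factor is only polylogarithmic, for every $\eta\in(0,1)$. This holds even if equal examples may receive different features (Theorem 5).
3. For $B\ge C_0d\ln^2 n$, a single centroid attains error $O(\Phi\ln^2n)$ in each of these two settings (Theorem 3).

Table 1 displays the outcome. Its first row is a plateau, on which additional bits and additional rounds bring no polynomial gain.

**TABLE 1:** Minimax error for fixed $\eta$ and $e^{2\sqrt{\ln n}}\le d\le n$, up to factors $n^{o(1)}$.

| Budget | Error | Attained by |
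|---|---|---|
| $d\lesssim B\lesssim\sqrt{dn}$ | $\sqrt{d/n}$ | decomposed hinge loss |
| $\sqrt{dn}\lesssim B\lesssim n$ | $d/B$ | reading a subsample of the labels |
| $B\gtrsim n$ | $d/n$ | reading all labels |

Section 2 reviews earlier work and Section 3 defines the model. Section 4 constructs the hard targets, and Section 5 analyzes how label noise hides them from centroids. Section 6 gives the algorithms, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Related Work

Learning through an estimated label centroid goes back at least to Quadrianto *et al.* [7]. Patrini *et al.* [3] develop it for all linear-odd losses, Gao *et al.* [4] apply it to label noise, and du Plessis *et al.* [2] introduce the double hinge loss for PU learning. Compressive learning [8] studies sums of general features. For unrestricted PU learners, Coudray *et al.* [6] prove nearly matching fast rates. Their lower bound corresponds to the term $d/k$ of $\Phi$.

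The closest lower bound is due to Diakonikolas *et al.* [9]. Under symmetric label noise, they show that efficient statistical query (SQ) learners of margin halfspaces need a tolerance corresponding to about $\gamma^{-1/2}\epsilon^{-2}$ examples to reach error $\epsilon$, while about $\gamma^{-2}\epsilon^{-2}$ examples suffice. SQ bounds rely on perturbing the answers, so they do not apply to exact sums. Indeed, Abbe *et al.* [10] show that sufficiently precise gradients can extract examples and simulate any learner. Our model keeps the answers exact and counts their bits. It is incomparable with the SQ model, and in it we obtain the full dependence $\gamma^{-2}\epsilon^{-2}$. To our knowledge, this trade-off between bits and examples is new.

Several ingredients come from earlier work. The idea that a rare class has little low-degree Fourier mass is used in [9], and our targets resemble planted satisfiability [11]. Fourier analysis and discrete Gaussians are established tools for linear sketches [12], [13]. The one-shot analysis combines a chain rule in the style of augmented indexing [14] with the comparison of information and Hellinger distance from [15]. The adaptive analysis rests on a lattice inequality of Regev and Stephens-Davidowitz [16], which we apply to every sequence of answers separately.

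## 3 Problem Description

Let $(x_i,y_i)$, $i\in[n]$, be independent draws from a distribution on the unit ball of $\mathbb R^D$ times $\{\pm1\}$. The distribution has *margin* $\gamma$ if some unit vector $w^*$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely.

We use the censoring setting of [1]. The observed label $s_i\in\{0,1\}$ is $0$ if $y_i=-1$. If $y_i=1$, it equals $1$ with probability $c=1-\eta$, independently of everything else, where $0<\eta<1$. We call $(x_1,\dots,x_n)$ the *pool*, and write
$$L=\ln n,\quad d=\gamma^{-2},\quad k=cn,\quad \psi=\min\Big(\sqrt{\frac{\eta d}k},\frac{\eta d}B\Big),\quad \Phi=\min\Big(1,\frac dk+\psi\Big).\tag{1}$$

**Definition 1.** A *centroid query* consists of a nontrivial finite abelian group $G$ and a map $\phi:\mathbb R^D\to G$. Its answer is $\sum_is_i\phi(x_i)$ and its cost is $\log_2|G|$ bits.

An *adaptive $B$-bit learner* chooses queries from the pool, a random seed and the earlier answers. The total cost is at most $B$ along every sequence of answers.

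A *one-shot $B$-bit learner* makes one query of cost at most $B$, but may assign an arbitrary feature $\phi_i\in G$ to each index. It receives $\sum_is_i\phi_i$.

Both kinds of learner know $\eta$ and $\gamma$ and may output any classifier. We denote by $\mathcal E_{\rm ad}(B)$ and $\mathcal E_{\rm one}(B)$ their minimax expected classification errors over all dimensions and all distributions with margin $\gamma$.

**Remark 1:** An exact sum of $m$ fixed-point features with $O(L)$ bits each is a query of cost $O(mL)$. A sum over the unlabeled set is equivalent to a sum over the labeled set, since the pool is known. The exact kernel version of LDCE has a dual variable for every example, and our lower bounds do not restrict it.

Below, $C$ denotes absolute constants and information is measured in nats. We put $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard facts that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$ and that $\mathrm{Hel}^2$ is subadditive over products.

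## 4 Label Decomposition

Fix integers $a\ge0$ and $b,j,N,T\ge1$, and put
$$r=a+b+1,\qquad\delta=2^{-b},\qquad W=(b+1)^j.$$
An example is a tuple $(u,v,t)\in[N]^a\times[N]^b\times[T]$. We call $u$ its *anchor*, $v$ its *probe* and $t$ its *slice*.

The target is described by independent fair bits $\alpha_{l,m}$, $\beta^t_{l,m}$ and $\sigma_t$. In the *private* version each slice has its own table $\beta^t$, while in the *shared* version all slices use one table. An example is positive if and only if at least one of its $r$ bits
$$\alpha_{1,u_1},\dots,\alpha_{a,u_a},\quad\beta^t_{1,v_1},\dots,\beta^t_{b,v_b},\quad\sigma_t$$
equals $1$.

Let $D$ be the total number of bits. Represent an example by the indicator vector of its $r$ positions divided by $\sqrt r$, and give each position the weight $\text{bit}-1/(2r)$. The weight vector has norm at most $\sqrt D$. Its inner product with an example having $i$ ones is $(i-\frac12)/\sqrt r$. Hence every target has
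$$\text{margin}\ \ge\ 1/(2\sqrt{rD}).\tag{2}$$

Within a slice, let $f_v$ indicate that all $\beta$-bits of the probe $v$ vanish. Then
$$f_v=\delta\sum_{S\subseteq[b]}\ \prod_{l\in S}(1-2\beta^t_{l,v_l})=f^{\rm lo}_v+f^{\rm hi}_v,\tag{3}$$
where $f_v^{\rm lo}$ collects the terms with $|S|<j$. The first part is small enough to be lost in the label noise. The second part is uncorrelated across examples, which will make it invisible to centroids.

**Lemma 1.** *We have $|f_v^{\rm lo}|\le\delta W$, $\mathbb E(f_v^{\rm lo})^2\le\delta^2W$ and $\mathbb E|f_v^{\rm hi}|\le2\delta W$. If $v$ and $v'$ agree in fewer than $j$ coordinates, then $\mathbb Ef_v^{\rm hi}f_{v'}^{\rm hi}=0$.*

*Proof.* The products in (3) are orthonormal signs, at most $W$ of them have $|S|<j$, and $\mathbb Ef_v=\delta$. This gives the three bounds. The products indexed by $(v,S)$ and $(v',S')$ are orthogonal unless $S=S'$ and $v,v'$ agree on $S$. □

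Call a list of tuples *separated* if no two probes agree in $j$ or more coordinates and, when $a=j$, no two anchors coincide. A union bound shows that at most $n$ independent uniform tuples are separated with probability at least $1-1/n$, provided
$$(b/N)^j\le n^{-3}.\tag{4}$$

We use marginal distributions that are independent of the target bits and give each slice mass $1/T$. Let $\nu_t$ be the fraction of slice $t$ on which all $\alpha$-bits and $\beta$-bits vanish, and let $\nu=2^{-a}\delta$. Let $\Delta_t$ be the total variation distance between the laws of the answers under $\sigma_t=0$ and $\sigma_t=1$. Here we condition on the marginal, the pool, the seed and all other target bits. The next lemma is Assouad's argument.

**Lemma 2.** *If $\Pr(\nu_t<\nu/2)\le1/4$ for all $t$ and $\bar\Delta:=\frac1T\sum_t\mathbb E\Delta_t\le1/4$, then the expected error is at least $\nu/8$.*

*Proof.* On a part of slice $t$ of mass $\nu_t/T$, the label is $2\sigma_t-1$. Each prediction there is wrong with conditional probability at least $(1-\Delta_t)/2$. The expected error is therefore at least
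$$\frac1{2T}\sum_t\mathbb E[\nu_t(1-\Delta_t)]\ge\frac\nu4\Big(1-\frac14-\bar\Delta\Big)\ge\frac\nu8.\qquad\square$$

If the marginal is uniform on all tuples, $\nu_t$ is a product of $a+b$ independent variables $\mathrm{Bin}(N,\frac12)/N$. Its mean is $\nu$, and for $r\le N$,
$$\mathrm{Var}\,\nu_t\le\nu^2\big((1+1/N)^r-1\big)\le2r\nu^2/N.\tag{5}$$
If $a=0$ and the slice is instead uniform on $m$ independent random probes, the mean is unchanged and the variance grows by at most $\delta/m$.

We also record the standard bound for unrestricted learners (compare [6]).

**Lemma 3.** *If $d\ge4$, every learner has worst-case expected error at least $\frac1{16}\min(1,d/k)$.*

*Proof.* Take orthonormal points $e_0,\dots,e_m$ with $m=\lfloor d\rfloor-1\ge d/2$. Every labeling has margin $\gamma$. Give each of $e_1,\dots,e_m$ mass $\lambda=\min(1/m,1/(2k))$ and an independent fair label, and put the remaining mass on $e_0$. Changing one label changes the law of the data by at most $k\lambda\le1/2$ in total variation. The error is thus at least $m\lambda/4$. □

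## 5 Analysis of Noisy Centroids

This section shows that centroids of $B$ bits have a total sensitivity of order $B$ to uncorrelated perturbations of their input.

### 5.1 Adaptively Chosen Centroids

For a discrete set $X\subset\mathbb R^m$, write $\rho(X)=\sum_{z\in X}e^{-\pi\|z\|^2}$.

**Lemma 4.** *(Regev and Stephens-Davidowitz [16]) For every lattice $\Lambda\subset\mathbb R^m$ and all $x,y\in\mathbb R^m$,*
$$\rho(\Lambda+x)^2\rho(\Lambda+y)^2\le\rho(\Lambda)^2\rho(\Lambda+x+y)\rho(\Lambda+x-y).$$

Fix the pool and seed of an adaptive $B$-bit learner, and a finite set $Q$ of points. For $K\in\mathbb Z^Q$, let $\Pi(K)$ be the sequence of answers when each query $\phi$ is answered by $\sum_{x\in Q}K_x\phi(x)$. Let $g\in\mathbb Z^Q$ have independent *discrete Gaussian* coordinates, meaning $\Pr(g_x=z)\propto e^{-\pi z^2}$.

**Theorem 1.** *For every $\kappa\in\mathbb Z^Q$ there are numbers $B_x\ge0$ with $\sum_{x\in Q}B_x\le CB$ and the following property. Let $(A,z)$ be a random pair independent of $g$, with $A\subseteq Q$ and $z\in\mathbb Z^Q$. Suppose that*
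$$\Pr(x\in A)\le\lambda_x,\qquad\mathbb Ez_x^2\le\lambda_x,\qquad\mathbb Ez_xz_{x'}=0\quad(x\ne x').$$
*Then*
$$\mathbb E_{A,z}\,\mathrm{TV}\big(\Pi(\kappa+g),\ \Pi(\kappa+z+g1_{Q\setminus A})\big)\le6\Big(\sum_x\lambda_xB_x\Big)^{1/4}.\tag{6}$$

*Proof.* **Step 1: one sequence of answers.** For a complete sequence $\tau$, let $G_\tau$ be the product of the groups queried along $\tau$, and let $\phi^\tau$ be the concatenated feature map. Then
$$\Pi(K)=\tau\iff\sum_xK_x\phi^\tau(x)=\tau.$$
Since $|G_\tau|\le2^B$ and $\sum_\tau1/|G_\tau|=1$, there are at most $2^B$ sequences.

Fix $\tau$. For $P\subseteq Q$ and $h\in G_\tau$, put
$$p_P(h)=\Pr\Big(\sum_{x\in P}g_x\phi^\tau(x)=h\Big),\qquad R_P(h)=\frac{p_P(h)}{p_P(0)}.$$
Lemma 4, applied to the kernel of the homomorphism $\mathbb Z^P\to G_\tau$, gives
$$p_P(e+h)\,p_P(e-h)\ge p_P(e)^2R_P(h)^2\qquad(e,h\in G_\tau).\tag{7}$$
If $e$ or $h$ is outside the image of this homomorphism, (7) holds because its right side is zero.

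For a character $\chi$ of $G_\tau$, write $\chi(\phi^\tau(x))=e^{\mathrm i\theta_x}$ with $|\theta_x|\le\pi$, and set $w_P(\chi)=\prod_{x\in P}\mathbb E\cos(g_x\theta_x)$. We have $\Pr(g_x=0)>0.9$ and $\Pr(|g_x|=1)>0.079$, so each factor lies in $(0,e^{-\theta_x^2/70}]$. Fourier inversion gives
$$p_P(h)=|G_\tau|^{-1}\sum_\chi w_P(\chi)\,\mathrm{Re}\,\chi(h).\tag{8}$$
In particular, $0\le R_P\le1$ and $p_P(0)\ge2^{-B}$.

Draw $\chi$ with probability proportional to $w_Q$, and let $\Sigma^\tau=\mathbb E\theta\theta^\top$. By Jensen's inequality,
$$\tfrac1{70}\operatorname{tr}\Sigma^\tau\le\mathbb E\ln(1/w_Q)\le\ln\mathbb E(1/w_Q)=-\ln p_Q(0)\le B\ln2.\tag{9}$$

**Step 2: removing noise coordinates.** The function $J(P)=-\ln p_P(0)$ is nondecreasing by (8), and $J(\emptyset)=0$. It is also submodular. To see this, note that (7) and the inequality of arithmetic and geometric means give
$$\tfrac12\big(R_P(e+h)+R_P(e-h)\big)\ge R_P(e)R_P(h).$$
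For distinct $x,y\notin P$, substitute $e=g_x\phi^\tau(x)$ and $h=g_y\phi^\tau(y)$ and take expectations. By the symmetry of $g$, we obtain
$$p_{P\cup\{x,y\}}(0)\,p_P(0)\ge p_{P\cup\{x\}}(0)\,p_{P\cup\{y\}}(0).$$

Fix an order on $Q$ and put $J_x^\tau=J(Q_{\le x})-J(Q_{<x})\ge0$. These numbers sum to at most $B\ln2$. Adding the elements of $A$ to $Q\setminus A$ in increasing order, submodularity yields $J(Q)-J(Q\setminus A)\le\sum_{x\in A}J_x^\tau$.

Now let $h=\sum_x\tilde z_x\phi^\tau(x)$ for an integer vector $\tilde z$. In (8), split $w_{Q\setminus A}$ into $w_Q$ and the nonnegative remainder. Bound $1-\cos\langle\tilde z,\theta\rangle$ by $\langle\tilde z,\theta\rangle^2/2$ on the first part and by $2$ on the second. This gives
$$1-R_{Q\setminus A}(h)\le\tfrac12\tilde z^\top\Sigma^\tau\tilde z+2\Big(1-\frac{p_Q(0)}{p_{Q\setminus A}(0)}\Big)\le\tfrac12\tilde z^\top\Sigma^\tau\tilde z+2\sum_{x\in A}J_x^\tau.\tag{10}$$

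**Step 3: summing over the sequences.** Let $F$ be the law of $\Pi=\Pi(\kappa+g)$, and define
$$B_x=I(g_x;\Pi\mid g_{<x})+\mathbb E_{\tau\sim F}\big[\Sigma_{xx}^\tau+2J_x^\tau\big].$$
The chain rule, (9) and Step 2 show that $\sum B_x\le CB$. Put $\varepsilon=\sum\lambda_xB_x$. We may assume $\varepsilon\le1$.

Let $g'$ be an independent copy of $g$, and set
$$K^0=\kappa+g'1_A+g1_{Q\setminus A},\qquad\tilde z=z-g'1_A.$$
Then $\mathbb E\tilde z_x^2\le2\lambda_x$ and $\mathbb E\tilde z_x\tilde z_{x'}=0$ for $x\ne x'$. Given $(A,z,g')$, let $F_0$ and $F_\pm$ be the laws of $\Pi(K^0)$ and $\Pi(K^0\pm\tilde z)$. The left side of (6) is $\mathbb E\,\mathrm{TV}(F,F_+)$.

For fixed $A$, independence of the coordinates gives $I(g_A;\Pi)\le\sum_{x\in A}I(g_x;\Pi\mid g_{<x})$. Pinsker's inequality therefore yields $\mathbb E\,\mathrm{TV}(F,F_0)\le\sqrt\varepsilon$.

Write $R^\tau$ for the ratio in (10), and let $\xi=\sum_\tau F_0(\tau)(1-R^\tau)$. Replacing $F_0$ by $F$ changes $\xi$ by at most $\mathrm{TV}(F,F_0)$. As $F$ does not depend on $(A,\tilde z)$, inequality (10) gives $\mathbb E\xi\le\varepsilon+\sqrt\varepsilon$.

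Finally, apply (7) with $P=Q\setminus A$ and $e=\tau-\sum_x(\kappa+g'1_A)_x\phi^\tau(x)$. It says that $\sqrt{F_+(\tau)F_-(\tau)}\ge F_0(\tau)R^\tau$ for every $\tau$. Hence $\mathrm{Hel}^2(F_+,F_-)\le2\xi$, and
$$\mathrm{TV}(F_0,F_+)\le\sum_\tau\big(F_0-\sqrt{F_+F_-}\big)_++\sum_\tau\sqrt{F_+}\,\big|\sqrt{F_-}-\sqrt{F_+}\big|\le\xi+\sqrt{2\xi}\le3\sqrt\xi.$$
Altogether, $\mathbb E\,\mathrm{TV}(F,F_+)\le\sqrt\varepsilon+3(\varepsilon+\sqrt\varepsilon)^{1/2}\le6\varepsilon^{1/4}$. □

In PU data, the number of labeled copies of a positive point is binomial. The next lemma extracts a discrete Gaussian summand from it.

**Lemma 5.** *Fix $\eta$, and let $n$ be sufficiently large. For each integer $M'\ge L^{10}/2$ there is a random integer $\kappa\in[0,M']$, independent of a discrete Gaussian $g$, with $\mathrm{TV}(\kappa+g,\mathrm{Bin}(M',c))\le n^{-2}$.*

*Proof.* Let $p$ be the binomial mass function, and let $\mathsf g$ be the law of $g$ conditioned on $|g|\le L$. This conditioning changes the law by at most $n^{-4}$. Define
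$$\nabla p=p-\mathsf g*p,\qquad l_0=\lceil3L\rceil,\qquad R=\sqrt{M'}/L^2\ge L^3/2,$$
and let $X=\{x\in\mathbb Z:|x-cM'|\le L\sqrt{M'}\}$.

For $x\in X$, the Gamma function extends $F(z)=p(x+z)/p(x)$ analytically to the disk $|z|\le R$. There, Stirling's formula for the digamma function gives
$$(\ln F)'(z)=\ln\frac{c(M'-x-z)}{\eta(x+z)}+O_\eta(1/M')=O_\eta(L/\sqrt{M'}).$$
Thus $|F|\le2$ on the disk. By Cauchy's estimates, $F$ differs from its Taylor polynomial of degree $l-1$ by at most $4(|z|/R)^l$ for $|z|\le R/2$.

The operator $\nabla^l$ annihilates this polynomial. It is convolution with a signed measure on $[-lL,lL]$ of absolute mass at most $2^l$. Therefore
$$|\nabla^lp(x)|\le4(2lL/R)^lp(x)\le4^{-l}p(x)\qquad(x\in X,\ 1\le l\le l_0).$$

Put $q=\sum_{l=0}^{l_0-1}\nabla^lp$. Then $0\le q\le2p$ on $X$, and $\mathsf g*q=p-\nabla^{l_0}p$. Hence $|\mathsf g*(q1_X)-p|\le n^{-4}p$ at each integer whose $L$-neighborhood in $\mathbb Z$ lies in $X$. On the other integers, $p$ and $\mathsf g*(q1_X)\le2\,\mathsf g*p$ each have mass at most $n^{-4}$, by Hoeffding's inequality. Let $\kappa$ have law proportional to $q1_X$. The total error is $O(n^{-4})$. □

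### 5.2 A Single Centroid

For one query no repeated points are needed, because the examples made positive by their anchors supply the noise.

Fix a pool with distinct anchors and features $\phi_i\in G$, where $|G|\le2^B$. Let $U$ be the set of indices whose $\alpha$-bits all vanish. Let $\epsilon_i$ be independent $\mathrm{Bernoulli}(c)$ variables, and write $Z_P=\sum_{i\in P}\epsilon_i\phi_i$ and $Z=Z_{[n]\setminus U}$.

**Theorem 2.** *For each $\alpha$ there is a positive semidefinite matrix $\Sigma$ indexed by $U$ such that*
$$\mathrm{TV}\Big(Z+\sum_{i\in U}z_i\phi_i,\ Z\Big)^2\le z^\top\Sigma z\quad(z\in\mathbb Z^U),\qquad\mathbb E_\alpha\operatorname{tr}\Sigma\le\frac{2B}{c\eta}.\tag{11}$$

*Proof.* Take the unitary Fourier transform of the square root of the mass function of $Z$. Its squared modulus is a probability distribution on characters. Under this distribution, Parseval's identity gives
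$$\mathrm{Hel}^2(Z+h,Z)=\mathbb E|\chi(h)-1|^2.$$
Write $\chi(\phi_i)=e^{\mathrm i\theta_i}$ with $|\theta_i|\le\pi$, and let $\Sigma=\mathbb E\theta\theta^\top$. The first claim follows from $|e^{\mathrm it}-1|\le|t|$. The reverse bound $|t|\le\frac\pi2|e^{\mathrm it}-1|$ on $[-\pi,\pi]$ gives $\Sigma_{ii}\le\frac{\pi^2}4\mathrm{Hel}^2(Z+\phi_i,Z)$.

For $i\notin P$, put
$$\iota(i\mid P)=I(\epsilon_i;Z_P+\epsilon_i\phi_i)=H(Z_{P\cup\{i\}})-H(Z_P).$$
By data processing, this is nonincreasing in $P$. Let $P_0,P_1$ be the laws of $Z$ and $Z+\phi_i$, and let $\bar P=\eta P_0+cP_1$. The Cauchy–Schwarz and triangle inequalities give
$$\iota(i\mid[n]\setminus U)\ge\eta\,\mathrm{Hel}^2(P_0,\bar P)+c\,\mathrm{Hel}^2(P_1,\bar P)\ge c\eta\,\mathrm{Hel}^2(P_0,P_1).$$
Since $\frac{\pi^2}4\ln2<2$, it remains to prove that
$$\mathbb E\sum_{i\in U}\iota(i\mid[n]\setminus U)\le B\ln2.\tag{12}$$

Generate $\alpha_{l,m}=1[\omega_{l,m}<1/2]$ from independent uniform variables $\omega_{l,m}\in[0,1]$. Order the indices lexicographically by $(\omega_{1,u_{i1}},\dots,\omega_{a,u_{ia}})$, and let $A_i$ be the set of predecessors of $i$. Telescoping gives $\sum_i\iota(i\mid A_i)=H(Z_{[n]})\le B\ln2$. Define
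$$V_i=\{i':\ u_{i'l}\ne u_{il}\text{ and }\alpha_{l,u_{i'l}}=1\text{ for some }l\}.$$
This set is independent of the $a$ anchor bits of $i$. If those bits are all $1$, then $A_i\subseteq V_i$, as one sees at the first coordinate where a predecessor differs from $i$. If they are all $0$, then $i\in U$ and $V_i=[n]\setminus U$. Each event has probability $2^{-a}$, so
$$\mathbb E\,\iota(i\mid A_i)\ge2^{-a}\,\mathbb E\,\iota(i\mid V_i)=\mathbb E\big[1_{i\in U}\,\iota(i\mid[n]\setminus U)\big].$$
Summing over $i$ proves (12). □

## 6 The Matching Algorithms

The upper bounds use standard tools. They concern bits and examples, and we make no claim about running time.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for $n\ge3$ and $B\ge C_0dL^2$,*
$$\mathcal E_{\rm one}(B)\le CL^2\Phi\qquad\text{and}\qquad\mathcal E_{\rm ad}(B)\le C_\eta L^2\Phi,$$
*where $C_\eta$ depends only on $\eta$. Both bounds are attained with one query.*

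For $n'\le n$, let $\mathcal H_{n'}$ consist of the classifiers $\mathrm{sgn}\langle w,\cdot\rangle$ in which $w$ is a sum of at most $d$ vectors from $\{\pm x_i:i\le n'\}$, with repetition allowed. Then $|\mathcal H_{n'}|\le(2n+1)^d$. The following is the usual compression bound [17].

**Lemma 6.** *Some member of $\mathcal H_{n'}$ classifies the first $n'$ examples correctly. With probability at least $1-1/n$, every member making $e$ mistakes on them has error at most $C(e+dL)/n'$.*

*Proof.* The perceptron makes at most $\gamma^{-2}$ updates [18], which proves the first claim. The second is trivial if $n'<2d$. Otherwise, fix the indices and signs defining $w$. At least $n'/2$ examples are independent of $w$. If its error is $\epsilon$, Chernoff's inequality bounds the probability of at most $n'\epsilon/4$ mistakes by $e^{-n'\epsilon/16}$. A union bound completes the proof. □

Theorem 3 follows by choosing the better of the next two learners.

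### 6.1 The Decomposed Hinge Learner

Let $m=\lceil256dL\rceil$, draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_m$, and set $\phi(x)=m^{-1/2}(\mathrm{sgn}\langle\zeta_l,x\rangle)_{l\le m}$. The sum $\sum s_i\phi(x_i)$ costs $m\log_2(2n+1)\le B$ bits.

By the arcsine formula for Gaussian signs, $y_i\langle\phi(w^*),\phi(x_i)\rangle$ has mean at least $2\gamma/\pi$. By Hoeffding's inequality, it is at least $\gamma/2$ for all $i$ with probability at least $1-1/n$. Condition on such a pool and feature map.

Consider the centroid and its estimate
$$\mu=\frac1n\sum_iy_i\phi(x_i),\qquad\hat\mu=\frac1n\sum_i\Big(\frac{2s_i}c-1\Big)\phi(x_i).$$
This is the unbiased estimate of [3], and $\mathbb E\|\hat\mu-\mu\|^2\le4\eta/k$.

Let $\ell(z)=\frac12\max(1,|z|)-\frac z2$. This is the upper bound on the hinge loss in [1, Eq. (6)] minus one, which equals the double hinge loss of [2]. Its empirical risk is
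$$\mathcal R(w)=\frac1{2n}\sum_i\max(1,|\langle w,\phi(x_i)\rangle|)-\frac12\langle w,\mu\rangle.$$
Let $\hat w$ minimize this expression over $\|w\|\le2/\gamma$, with $\hat\mu$ in place of $\mu$. The true minimum is zero, so $\mathcal R(\hat w)\le2\|\hat\mu-\mu\|/\gamma$.

The loss $\ell$ is nonnegative, and it is at least $1/2$ on a mistake. Thus $\hat w$ mislabels an expected fraction at most $8\sqrt{\eta d/k}$ of the pool. Output the member of $\mathcal H_n$ closest to these predicted labels. It makes at most twice as many mistakes, so Lemma 6 bounds its expected error by
$$C\big(dL/n+\sqrt{\eta d/k}\big).\tag{13}$$

**Remark 2:** We do not use the scalar correction $1/(1-2p\eta)$ of [1, Theorem 1], where $p=\Pr(Y=1)$, because it is not unbiased in general. One-sided flips move the population centroid by $-2p\eta\,\mathbb E[X\mid Y=1]$, which need not be parallel to it. Positives at $e_1$ and negatives at $-e_2$ give an example.

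### 6.2 The Label Decoding Learner

Suppose that $s_1,\dots,s_{n'}$ are known. Following [5], output a member of $\mathcal H_{n'}$ that accepts all known positives and accepts as few of the first $n'$ examples as possible.

A fixed candidate with $e$ false negatives is feasible with probability at most $\eta^e\le\exp(-ce)$. With probability at least $1-1/n$, the output therefore has $O(dL/c)$ false negatives. The correct candidate is feasible, so the output has no more false positives than false negatives. By Lemma 6, its expected error is $O(dL/(cn'))$.

A one-shot learner recovers these labels by linear hashing, as in [19]. Put $q=\min(c,\eta)$ and $n'=\min(n,\lfloor B/(C_1qL)\rfloor)$. By Chernoff's inequality, with probability at least $1-1/n$, the vector $(s_i)_{i\le n'}$ is within Hamming distance $2qn'+L$ of either zero or the acceptance vector of a member of $\mathcal H_{n'}$.

The number of such vectors is $\exp(O((d+qn'+L)L))$. This is at most $2^{\lfloor B\rfloor}/n$ for suitable $C_1$ and $C_0$. Choose $\phi_i$ uniformly in $\mathbb Z_2^{\lfloor B\rfloor}$ for $i\le n'$, and $\phi_i=0$ otherwise. The answer identifies the true vector among these candidates except with probability $1/n$. As $q/c\le2\eta$, the expected error is at most
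$$C\big(dL/k+\eta dL^2/B\big).\tag{14}$$

If features must be functions of $x$, take $n'=\min(n,\lfloor B/\log_2(n+1)\rfloor)$ and query the number of labeled copies of each of $x_1,\dots,x_{n'}$. A nonzero count certifies a positive example, and every index $i\le n'$ with $s_i=1$ is certified. The same analysis gives (14) with a constant depending on $\eta$. Together with (13), this proves Theorem 3. □

## 7 Minimax Lower Bounds

### 7.1 Adaptive Learners

**Theorem 4.** *Fix $\eta\in(0,1)$. For all sufficiently large $n$, all $\gamma\le e^{-\sqrt L}$ and all $B\ge d$,*
$$\mathcal E_{\rm ad}(B)\ge\exp(-C\sqrt L\ln L)\,\Phi.$$
*The hard distributions have dimension at most $d$.*

*Proof.* **Parameters.** Use the private version with $a=0$, and set
$$N=\lceil e^{\sqrt L}\rceil,\quad j=\lceil4\sqrt L\rceil,\quad T=\Big\lfloor\frac d{16L^2N}\Big\rfloor,\quad M=L^{10},\quad\delta_0=\psi e^{-C_1\sqrt L\ln L},$$
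where $C_1$ is a large absolute constant. If $\delta_0<128Md/n$, the claim follows from Lemma 3.

Otherwise, choose $\delta=2^{-b}\in(\delta_0/2,\delta_0]$ and $m=\lfloor n/(TM)\rfloor$. Then $r\le2L$, $W\le(2L)^j$, $m\delta\ge32$ and $6M\delta W\le1$, and (4) holds. Since $D\le rNT\le d$, the margin in (2) is at least $1/(4L\sqrt{NT})\ge\gamma$.

Draw $m$ independent uniform probes, and let the marginal be uniform on their $Tm$ combinations with the slices. Call these combinations *atoms*. By Chebyshev's inequality and the variance bound following (5),
$$\Pr(\nu_t<\delta/2)\le8r/N+4/(m\delta)\le1/4.$$

**Reduction to Gaussian counts.** With probability at least $1-2/n$, the probes are separated and every atom occurs between $M/2$ and $3M$ times in the pool. Separated probes are distinct, since $\delta W<1$ forces $b>j$. Fix such probes, such a pool, and the seed.

The answers depend only on the number of labeled copies of each atom. By Lemma 5, we may replace this number by $\kappa_x+g_x$ on every positive atom, at a cost of $2/n$ in each $\Delta_t$. Here $0\le\kappa_x\le3M$, and $\kappa$ is drawn for all atoms independently of the target. By convexity of total variation, we may also condition on $\kappa$.

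For each target, apply Theorem 1 with $Q$ equal to its set of positive atoms. Let $B^{(t)}$ be the sum of $B_x$ over slice $t$ for the target obtained by setting $\sigma_t=1$. For that target, $Q$ contains the whole slice and does not depend on $\beta^t$. Hence $B^{(t)}$ does not depend on $\beta^t$ either. Since $\sigma_t=1$ has probability $1/2$,
$$\sum_t\mathbb EB^{(t)}\le2CB.\tag{15}$$

**One slice.** Fix $t$ and the bits of all other slices. Let $A$ be the set of atoms in slice $t$ with $f_x=1$. On $Q$, the count vector is $\kappa+g$ if $\sigma_t=1$, and it is $(\kappa+g)1_{Q\setminus A}$ if $\sigma_t=0$.

Whenever $f_x=1$, the low part $f_x^{\rm lo}$ takes the constant value $f_*=\delta\sum_{l<j}\binom bl\le1/2$. For atoms of the slice, define
$$\mu_x=\frac{\kappa_xf_x^{\rm lo}(1-f_x)}{1-f_*},\qquad\text{so that}\quad|\mu_x|\le6M|f_x^{\rm lo}|\le1.$$
Given $\beta^t$, let the variables $\zeta_x$ be independent, equal to $\mathrm{sgn}\,\mu_x$ with probability $|\mu_x|$ and to $0$ otherwise. Outside the slice, put $\zeta_x=0$. Set $z=\zeta-\kappa1_A$. Using $f_x^{\rm lo}f_x=f_*f_x$, we find on the slice that
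$$\mathbb E[z_x\mid\beta^t]=\mu_x-\kappa_xf_x=-\frac{\kappa_xf_x^{\rm hi}}{1-f_*}.$$

By Lemma 1, $\mathbb Ez_xz_{x'}=0$ for $x\ne x'$. Also, $\Pr(x\in A)=\delta$ and $\mathbb Ez_x^2\le6M\delta W+9M^2\delta$. Theorem 1 therefore applies with $\lambda_x=15M^2\delta W$ on the slice and $\lambda_x=0$ elsewhere. After mixing over $\zeta$, it gives
$$\mathbb E_{\beta^t}\mathrm{TV}\Big(\Pi(\kappa+g),\ \Pi\big((\kappa+g)1_{Q\setminus A}+\zeta\big)\Big)\le C\big(M^2\delta WB^{(t)}\big)^{1/4}.\tag{16}$$

It remains to remove $\zeta$, which is supported on $Q\setminus A$. Completing the square gives $\chi^2(g_x\pm1\,\|\,g_x)=e^{2\pi}-1$. Hence $\chi^2(g_x+\zeta_x\,\|\,g_x)=(e^{2\pi}-1)\mu_x^2$. By Lemma 1 and subadditivity of $\mathrm{Hel}^2$, removing $\zeta$ changes the law of the entire count vector by at most $C(mM^2\delta^2W)^{1/2}$ in expected total variation.

**Conclusion.** Combining this with (15), (16) and Jensen's inequality, we obtain
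$$\bar\Delta\le\frac4n+C\Big(\frac{M^2\delta WB}T\Big)^{1/4}+C\Big(\frac{nM\delta^2W}T\Big)^{1/2}.$$
The quantities $M$, $W$ and $d/T$ are all $\exp(O(\sqrt L\ln L))$. Moreover, $\psi B\le d$ and $n\psi^2\le d/c$. Thus $\bar\Delta\le1/4$ for large $C_1$ and $n$. Lemma 2 gives error at least $\delta/8$, and Lemma 3 supplies the term $d/k$. □

**Corollary 1.** *Fix $\eta$ and let $\gamma=e^{-\sqrt L}$. Consider a method that accesses the labels only through $I$ full-batch gradients of per-example losses in $P$ parameters. Suppose each per-example gradient is rounded to fixed point with $O(L)$ bits per coordinate. Then its worst-case error on data of dimension $n^{o(1)}$ and margin $\gamma$ is at least*
$$n^{-o(1)}\min\{n^{-1/2},\ 1/(PI)\}.$$
*An unrestricted learner attains error $n^{-1+o(1)}$.*

*Proof.* Take as the feature map the difference between the rounded gradients for $s=1$ and $s=0$. Each full gradient is then a known pool term plus a query of cost $O(PL)$. Apply Theorem 4 with $B=\max(d,O(PIL))$, noting that $d=n^{o(1)}$. The last claim follows from Theorem 3. □

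The losses in Corollary 1 need not be convex or linear-odd. The bound also applies to such a fixed-point implementation of linear LDCE with one median-of-means group, since its mean and covariance require only $O(D^2)=n^{o(1)}$ further sums.

### 7.2 One-Shot Learners

**Theorem 5.** *Let $n$ exceed an absolute constant. For all $\eta\in(0,1)$, $\gamma\le L^{-3}$ and $B\ge d$,*
$$\mathcal E_{\rm one}(B)\ge L^{-Cj_0}\,\Phi,\qquad j_0=\max(1,L/\ln d).$$
*In particular, the lost factor is polylogarithmic when $\gamma\le n^{-\epsilon}$ for a fixed $\epsilon>0$.*

*Proof.* Put $\delta_0=\psi L^{-C_1j_0}$ with $C_1$ large. If $d>n$ or $\delta_0<1/n$, use Lemma 3. Otherwise, take the shared version with the uniform marginal and
$$N=T=\lfloor d/(64L^2)\rfloor,\qquad a=j=\lceil9L/\ln d\rceil,\qquad\delta=2^{-b}\in(\delta_0/2,\delta_0].$$
Then $j\le10j_0$, $b+1\le2L$, $r\le4L$ and $D=rN$, so the margin in (2) is at least $\gamma$. Since $d\ge L^6$, we have $b/N\le d^{-1/3}$, which gives (4). Inequality (5) gives $\Pr(\nu_t<\nu/2)\le1/4$. Finally, $\delta W\le\eta$ because $\psi\le\eta$.

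Fix a separated pool and the seed, which fix the features. Take $U$ and $\Sigma$ from Theorem 2, and note that they do not depend on $\beta$ or $\sigma$. Let $U_t$ be the part of $U$ in slice $t$.

The labels outside $U$ are independent $\mathrm{Bernoulli}(c)$ variables, and $\sigma_t$ affects only $U_t$. On $U_t$, the means are $c$ if $\sigma_t=1$ and $c(1-f_i)$ if $\sigma_t=0$. We compare both with the intermediate means $c(1-f_i^{\rm lo})$, which lie in $[0,1]$.

The squared Hellinger distance between the first law and the intermediate law is at most $\sum_{i\in U_t}c(f_i^{\rm lo})^2/\eta$. By Lemma 1, its average over $t$ and $\beta$ is at most $k\delta^2W/(\eta T)$.

Couple the intermediate labels with those for $\sigma_t=0$, monotonically and independently across indices. Their difference $z$ is supported on $U_t$, where
$$\mathbb E[z_i\mid\beta]=-cf_i^{\rm hi},\qquad\mathbb E[z_i^2\mid\beta]=c|f_i^{\rm hi}|.$$
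Condition on both label vectors inside $U$ and apply (11). The distance between the two answers is at most $\mathbb E[\sqrt{z^\top\Sigma z}\mid\beta]$. Averaging over $\beta$ removes the off-diagonal terms by Lemma 1, so
$$\mathbb Ez^\top\Sigma z\le2c\delta W\sum_{i\in U_t}\Sigma_{ii}.$$
Now average over $t$ and $\alpha$ and use the trace bound in (11). Jensen's inequality gives
$$\bar\Delta\le\frac1n+\sqrt{\frac{k\delta^2W}{\eta T}}+\sqrt{\frac{4\delta WB}{\eta T}}.$$
We have $k\psi^2\le\eta d$, $\psi B\le\eta d$, $d/T\le128L^2$ and $W\le(2L)^{10j_0}$. Hence $\bar\Delta\le1/4$ for large $C_1$. Lemma 2 gives error at least $2^{-j}\delta/8$, and Lemma 3 completes the proof. □

## 8 Conclusion

In the stated margin regimes, we have determined the best worst-case error of PU learning from exact centroids. For fixed noise rate the answer is tight up to $n^{o(1)}$ under arbitrary interaction. For one query and polynomially small margin it is tight up to polylogarithmic factors at every noise rate. Up to these factors, the square-root rate of loss decomposition cannot be improved by another loss, feature map or estimator until the centroids are long enough to carry a useful set of individual labels. The cause is additivity, since the fast-rate classifier of Section 6.2 can itself be described from the pool in $O(d\ln n)$ bits.

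Three questions remain open. The first is whether the factor $n^{o(1)}$ in Theorem 4 can be made polylogarithmic. The second is whether that theorem extends to adaptive queries that distinguish equal examples, as mini-batch methods do. The third is the trade-off at constant margin.

## References

[1] C. Gong, H. Shi, T. Liu, C. Zhang, J. Yang, and D. Tao, "Loss decomposition and centroid estimation for positive and unlabeled learning," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2021.

[2] M. du Plessis, G. Niu, and M. Sugiyama, "Convex formulation for learning from positive and unlabeled data," in *ICML*, 2015.

[3] G. Patrini, F. Nielsen, R. Nock, and M. Carioni, "Loss factorization, weakly supervised learning and label noise robustness," in *ICML*, 2016.

[4] W. Gao, L. Wang, Y.-F. Li, and Z.-H. Zhou, "Risk minimization in the presence of label noise," in *AAAI*, 2016.

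[5] B. Liu, W. S. Lee, P. S. Yu, and X. Li, "Partially supervised classification of text documents," in *ICML*, 2002.

[6] O. Coudray, C. Keribin, P. Massart, and P. Pamphile, "Risk bounds for PU learning under Selected At Random assumption," arXiv:2201.06277, 2022.

[7] N. Quadrianto, A. Smola, T. Caetano, and Q. Le, "Estimating labels from label proportions," *Journal of Machine Learning Research*, 2009.

[8] R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin, "Compressive statistical learning with random feature moments," arXiv:1706.07180, 2017.

[9] I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, and N. Zarifis, "Information-computation tradeoffs for learning margin halfspaces with random classification noise," in *COLT*, 2023.

[10] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro, "On the power of differentiable learning versus PAC and SQ learning," in *NeurIPS*, 2021.

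[11] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," in *STOC*, 2015.

[12] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," in *CCC*, 2019.

[13] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou, "Lifting linear sketches: Optimal lower bounds and adversarial robustness," in *STOC*, 2025.

[14] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *Journal of Computer and System Sciences*, 1998.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, 2004.

[16] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM Journal on Discrete Mathematics*, 2017.

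[17] N. Littlestone and M. Warmuth, "Relating data compression and learnability," Tech. Rep., 1986.

[18] A. Novikoff, "On convergence proofs on perceptrons," in *Symposium on the Mathematical Theory of Automata*, 1962.

[19] D. Slepian and J. Wolf, "Noiseless coding of correlated information sources," *IEEE Transactions on Information Theory*, 1973.
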